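\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\textbf{An exponential accuracy threshold for computing\\ limits of $p$-harmonic descent directions\\ with conforming finite elements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether limits of $p$-harmonic descent directions can be computed by solving the steepest descent problem in $W^{1,\infty}$ over a conforming finite element space.
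Given a Lipschitz polytope in dimension $d\ge2$ with a clamped boundary part and a quasi-uniformity parameter, we construct two smooth sign-changing sources.
For any fixed polynomial degree and any sufficiently fine mesh with this parameter, all discrete solutions for at least one of the two sources stay a fixed distance away from the limits.
This remains true for admissible fields whose objective is within $e^{-\gamma/h}$ of the discrete optimum, where $\gamma>0$ is fixed and $h$ is the mesh size.
The threshold is sharp.
For sources that act in one direction and satisfy a mild condition, which allows changes of sign, the limits can be approximated whenever the tolerance $\varepsilon_h$ satisfies $h\log(1/\varepsilon_h)\to0$.
Finally, for a boundary source on a truncated pyramid, we show that exact solutions fail on any shape-regular mesh or on its sheared copy, by an amount independent of grading and degree.
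\end{abstract}

\section{Introduction}

A gradient method for a shape functional $J$ replaces a domain $\Omega\subset\R^d$ by $(\mathrm{id}+tv)(\Omega)$, where $t>0$ and $J'(\Omega)v<0$ \cite{SZ}.
The field $v$ also moves the mesh, so its values matter even where they do not affect $J'(\Omega)v$.
With a clamped part $\Sigma$ of the boundary, the steepest descent among Lipschitz fields \cite{DHH1} is given by
\begin{equation}\label{eq:steepest}
\min\bigl\{J'(\Omega)v \;:\; v\in W^{1,\infty}(\Omega,\R^d),\ \norm{\nabla v}\le1\text{ a.e.},\ v=0\text{ on }\Sigma\bigr\},
\end{equation}
where $\norm{\cdot}$ is the Frobenius or the spectral norm.
The $p$-harmonic approach replaces the constraint by the term $\frac1p\int_\Omega\norm{\nabla v}^p\dx$ with the Frobenius norm.
In experiments the mesh quality improves as $p$ grows \cite{M}.

\medskip\noindent
Problem \eqref{eq:steepest} often has many solutions, and the limits of $p$-harmonic directions are special ones.
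Wyschka and Siebenborn \cite{WS} extended the interior-point method of Loisel \cite{L} to vector fields and mixed boundary conditions.
For $p=\infty$ it returned fields that differ from the expected limit, and they left the construction of an algorithm for this limit open.
The natural plan is to restrict \eqref{eq:steepest} to finite elements, as in \cite{DHH2,HPS}, and to look for a rule that picks the right discrete solution.
We show that no such rule exists for elements of fixed degree on quasi-uniform meshes chosen independently of the source.
It can happen that none of the discrete solutions is close to the limit.

\medskip\noindent
We consider sources acting in one direction, that is,
\[
J'(\Omega)v=-\ell(e\cdot v),\qquad \ell(u)=\int_{\overline\Omega}u\,\mathrm{d}\mu,
\]
with a unit vector $e$ and a finite signed measure $\mu$.
This includes volume and boundary integrals and reduces \eqref{eq:steepest} to a scalar problem.
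For a scalar finite element space $V_h$ put
\[
\K=\{v\in W^{1,\infty}(\Omega):|\nabla v|\le1,\ v=0\text{ on }\Sigma\},\qquad \K_h=\K\cap V_h,
\]
and let $M$ and $M_h$ be the maxima of $\ell$ over $\K$ and $\K_h$.
The steepest descent directions and the discrete solutions with tolerance $\varepsilon\ge0$ form the sets
\[
S=\{v\in\K:\ell(v)=M\},\qquad S_h(\varepsilon)=\{v\in\K_h:\ell(v)\ge M_h-\varepsilon\}.
\]
The $p$-harmonic direction $v_p$ minimizes $\frac1p\int_\Omega|\nabla v|^p\dx-\ell(v)$ among functions vanishing on $\Sigma$.
Every accumulation point of $v_p$ as $p\to\infty$ belongs to
\[
L=\{v\in S: v\text{ is $\infty$-harmonic in }\Omega\setminus\supp\mu\}.
\]

\medskip\noindent
A diagonal argument shows that $S_h(\varepsilon_h)$ approximates all of $S$ if $\varepsilon_h$ tends to zero slowly enough.
We determine how slowly.
Consider sources satisfying condition \eqref{eq:null} below, which covers the scalar sign-changing example of \cite{WS}.
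On \emph{every} quasi-uniform sequence of meshes, for \emph{every} fixed degree and in every dimension $d\ge2$, the distance between $S_h(\varepsilon_h)$ and $L$ tends to zero for all such sources if and only if
\begin{equation}\label{eq:threshold}
h\log(1/\varepsilon_h)\to0 .
\end{equation}
Here $\varepsilon_h\to0$, and $\log(1/0)=\infty$.
In particular, exact solutions fail, and the limits $p\to\infty$ and $h\to0$ cannot be exchanged on any such sequence.

\medskip\noindent
The cause is a form of locking.
If an admissible function attains slope one between two points, it is affine on the segment between them.
A polynomial that is affine on an open part of an element is affine on the whole element.
These two facts alternately enlarge the region on which a discrete solution is affine.
Faces parallel to the gradient stop this growth, but a regular mesh cannot provide them for two nearly parallel beams that cross.

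\medskip\noindent
The continuous limit is studied in \cite{BDM,IL}.
For the Dirichlet problem without source, Pryer \cite{P} obtains convergence of conforming elements by first refining the mesh and then increasing $p$.
The convergent schemes for the $\infty$-Laplacian in \cite{O,LS} use wide stencils.
The classical obstruction to narrow stencils \cite{MW} concerns monotone schemes and does not apply to $\K_h$.
Closest in spirit to our result is the non-convergence of linear elements under a convexity constraint, found by Chon\'e and Le Meur \cite{CL}.
There the discrete admissible functions fail to be dense, and quadratic elements restore density \cite{W}.
Here they are dense, and no fixed degree helps.
Our results concern the choice of a direction within $S$ and do not conflict with the convergence theory of \cite{DHH2}.

\medskip\noindent
Section \ref{sec:inexact} proves that \eqref{eq:threshold} is sufficient, and section \ref{sec:locking} that it is necessary.
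Section \ref{sec:deformed} treats a boundary source on graded meshes with arbitrary degrees.
We conclude in section \ref{sec:conclusion}.

\section{Inexact descent in \texorpdfstring{$W^{1,\infty}$}{W1,inf}}
\label{sec:inexact}

Throughout, $\Omega\subset\R^d$ with $d\ge2$ is a bounded connected polytope whose boundary is locally a Lipschitz graph.
The set $\Sigma\subset\partial\Omega$ is a nonempty finite union of closed $(d-1)$-simplices.
Distances between functions, and between sets of functions, refer to the maximum norm $\norm{\cdot}_\infty$.
The set $\K$ is compact in this norm.

\medskip\noindent
Meshes are conforming triangulations by closed simplices that resolve $\Sigma$.
An element $T$ has diameter $h_T$, and $h=\max_Th_T$.
A mesh is \emph{$\kappa$-regular} if each $T$ contains a ball of radius $h_T/\kappa$, and \emph{$\kappa$-quasi-uniform} if each $T$ contains a ball of radius $h/\kappa$.
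Necessarily $\kappa\ge2$.
Let $V_h$ be the Lagrange space of degree $k\ge1$, without boundary conditions.
On $\kappa$-regular meshes its nodal interpolation $I_h$ satisfies
\begin{equation}\label{eq:stab}
\norm{I_hR}_{L^\infty(T)}+h_T\norm{\nabla I_hR}_{L^\infty(T)}\le C_I\norm{R}_{L^\infty(T)}
\end{equation}
for continuous $R$, with $C_I=C_I(d,k,\kappa)\ge1$.

\begin{remark}
For both matrix norms we have $|\nabla(e\cdot v)|\le\norm{\nabla v}$ and $\norm{\nabla(ue)}=|\nabla u|$.
Hence the scalar and the vector-valued problems have the same optimal values, up to sign.
The maps $v\mapsto e\cdot v$ and $u\mapsto ue$ carry solutions with tolerance $\varepsilon$ of one problem to such solutions of the other, and they do not increase distances.
The $p$-harmonic vector field is $v_pe$.
All statements below on the distance to $L$ therefore hold for \eqref{eq:steepest} over $V_h^d$ as well.
\end{remark}

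\noindent We use two known facts \cite{BDM,CEG}.
First, uniform limits of $\infty$-harmonic functions, and of $p$-harmonic functions as $p\to\infty$, are $\infty$-harmonic.
Second, if $v$ is $\infty$-harmonic near $\overline B(x,\rho)$, comparison with cones gives
\begin{equation}\label{eq:cone}
v(y)-v(x)\le\frac{|y-x|}{\rho}\Bigl(\max_{\partial B(x,\rho)}v-v(x)\Bigr)\qquad\text{for }y\in B(x,\rho).
\end{equation}
The next two lemmas are standard, and we include the arguments for mixed boundary conditions.

\begin{lemma}\label{lem:limit}
The family $(v_p)_{p\ge2d}$ is relatively compact, and its accumulation points as $p\to\infty$ lie in the compact set $L$.
On a fixed mesh, the accumulation points of the corresponding minimizers in $V_h$ lie in $S_h(0)$.
\end{lemma}

\begin{proof}
By the inequalities of Morrey and H\"older, $\norm{\nabla v_p}_{L^p}^p=\ell(v_p)\le C\norm{\nabla v_p}_{L^p}$ with $C$ independent of $p$.
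This gives compactness and $\limsup_p\norm{\nabla v_p}_{L^q}\le|\Omega|^{1/q}$ for every finite $q$.
So all accumulation points lie in $\K$.
Minimality gives $\ell(v_p)\ge\ell(u)-|\Omega|/p$ for $u\in\K$, so they lie in $S$.
The same argument applies in $V_h$.
Finally, $v_p$ is $p$-harmonic in $\Omega\setminus\supp\mu$.
\end{proof}

\begin{lemma}\label{lem:dense}
For $v\in\K$ and $s>0$ there is $w\in C^\infty(\overline\Omega)$ with $w=0$ on $\Sigma$, $\norm{\nabla w}_\infty<1$ and $\norm{w-v}_\infty\le s$.
Consequently $M_h\to M$ on $\kappa$-regular meshes as $h\to0$.
\end{lemma}

\begin{proof}
Let $\tilde v$ be $\operatorname{sign}(v)(|v|-s/3)_+$ multiplied by a factor slightly smaller than one.
It vanishes near $\Sigma$.
Take a smooth partition of unity $\chi_i$ subordinate to the Lipschitz charts and the interior.
In each chart, shift inwards and mollify $\tilde v$ on the scale $\rho$.
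This gives smooth $w_i$ with $|\nabla w_i|\le\norm{\nabla\tilde v}_\infty$ and $|w_i-\tilde v|\le C\rho$.
The function $w=\sum\chi_iw_i$ has gradient $\sum\chi_i\nabla w_i+\sum(w_i-\tilde v)\nabla\chi_i$ and has the required properties for small $\rho$.
Since $I_hw\to w$ in $W^{1,\infty}$, we have $I_hw\in\K_h$ for small $h$.
\end{proof}

\noindent The set $\K$ is closed under maxima and minima, whereas $\K_h$ is not.
The following substitute explains the scale in \eqref{eq:threshold}: a truncation remains admissible if its derivative changes by only a small relative amount from one element to the next.

\begin{lemma}\label{lem:blend}
On a $\kappa$-regular mesh let $u,w\in V_h$ satisfy $|\nabla u|\le1$ and $|\nabla w|\le1-\tau$ with $0<\tau\le1$.
Put $c_0=1/(8C_I)$ and $\lambda=c_0\tau/h$.
Let $\psi\in C^1(\R)$ be such that $0<\psi'\le1$ and $\log\psi'$ is $\lambda$-Lipschitz.
Then
\[
v=u+I_h\psi(w-u)\qquad\text{satisfies}\qquad|\nabla v|\le1 .
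\]
\end{lemma}

\begin{proof}
Put $z=w-u$.
Fix an interior point $x$ of an element $T$, let $\theta=\psi'(z(x))$, and write
\[
\psi(z(y))=\psi(z(x))+\theta\,(z(y)-z(x))+R(y),\qquad y\in T.
\]
We have $|z(y)-z(x)|\le2h_T$.
Between these two values, $|\psi'-\theta|\le\theta(e^{2\lambda h_T}-1)\le4\lambda h_T\theta$.
Hence $|R|\le8\lambda h_T^2\theta$, and \eqref{eq:stab} gives $|\nabla I_hR|\le\tau\theta$.
Since $I_h$ reproduces $z$ and constants,
\[
|\nabla v(x)|=|(1-\theta)\nabla u(x)+\theta\nabla w(x)+\nabla I_hR(x)|\le(1-\theta)+\theta(1-\tau)+\tau\theta=1.\qedhere
\]
\end{proof}

\noindent If the source changes sign, steepest descent directions need not agree on its support, because a part of total mass zero may be shifted by a constant, compare \cite{IL}.
We allow this and only require that
\begin{equation}\label{eq:null}
(v-u)(\supp\mu)\subset\R\ \text{ has Lebesgue measure zero for all }u,v\in S.
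\end{equation}

\begin{lemma}\label{lem:class}
Suppose that $\supp\mu$ is the closure of the union of finitely many connected sets $A_i\subset\overline\Omega\setminus\Sigma$, each open in $\Omega$ or in the relative interior of a facet of $\Omega$.
If $\mu$ has one sign near each point of each $A_i$, then \eqref{eq:null} holds.
\end{lemma}

\begin{proof}
Let $u,v\in S$ and $\bar v=(u+v)/2\in S$.
Fix $x\in A_i$ and assume $\mu\ge0$ near $x$; the other case is symmetric.
Choose a ball $B$ around $x$ such that $E=\overline\Omega\cap\overline B$ is convex, does not meet $\Sigma$, and $\mu\ge0$ on $E$.
On $E$ replace $\bar v$ by
\[
\hat v=\min\bigl\{\bar v(y)+|\cdot-y| : y\in\overline\Omega\cap\partial B\bigr\}\ \ge\ \bar v.
\]
The result belongs to $\K$.
Since $x\in\supp\mu$, optimality forces $\hat v(x)=\bar v(x)$.
Thus $\bar v(x)=\bar v(y)+|x-y|$ for some $y\in E\setminus\{x\}$.

The functions $u$ and $v$ are $1$-Lipschitz on $E$, so both satisfy the same equality.
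Hence $u-|\cdot-y|$ and $v-|\cdot-y|$ attain their maxima over $E$ at $x$.
It follows that the derivatives of $u|_{A_i}$ and $v|_{A_i}$ agree wherever both exist, which is almost everywhere.
So $v-u$ is constant on each $A_i$ and takes finitely many values on $\supp\mu$.
\end{proof}

\noindent The lemma applies, for instance, to the source $\sin(2\pi x_1)-\sin(2\pi x_2)$ on two sides of the unit square used in \cite{WS}.

\begin{theorem}\label{thm:suff}
Let $\mu$ satisfy \eqref{eq:null}.
Fix $k$ and a sequence of $\kappa$-regular meshes with $h\to0$.
If $\varepsilon_h\to0$ and $h\log(1/\varepsilon_h)\to0$, then $S_h(\varepsilon_h)\to S$ in the Hausdorff distance.
In particular, every accumulation point of the $p$-harmonic directions is a uniform limit of functions $v_h\in S_h(\varepsilon_h)$.
\end{theorem}

\begin{proof}
Since $\K$ is compact and $M_h-\varepsilon_h\to M$, the elements of $S_h(\varepsilon_h)$ approach $S$ uniformly.
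Since $S$ is compact, it remains to show that $\dist(v,S_h(\varepsilon_h))\to0$ for each $v\in S$.
It suffices to do this along subsequences on which exact solutions $u_h\in S_h(0)$ converge to some $u\in S$.

Let $z=v-u$ and $Z=z(\supp\mu)$, a compact null set.
Given $\delta>0$, choose $0<s\le\delta$ such that the $3s$-neighbourhood of $Z$ has measure at most $\delta$.
Take $w$ from lemma \ref{lem:dense} and put $w_h=I_hw$.
There is $\tau>0$ with $|\nabla w_h|\le1-\tau$ for all small $h$.
With $\lambda=c_0\tau/h$ and $z_h=w_h-u_h$ define
\[
\psi(t)=\int_0^t\exp\bigl(-\lambda\,(3s-\dist(\xi,Z))_+\bigr)\,\mathrm{d}\xi,\qquad v_h=u_h+I_h\psi(z_h).
\]
By lemma \ref{lem:blend} and $\psi(0)=0$ we have $v_h\in\K_h$.
Moreover, $|\psi(t)-t|\le\delta$ and $v_h-w_h=I_h(\psi(z_h)-z_h)$, so that
\[
\limsup_{h\to0}\norm{v_h-v}_\infty\le(C_I+1)\delta .
\]

We now estimate the objective.
The gradients of $u+\psi(z)$ and $v-\psi(z)$ are convex combinations of $\nabla u$ and $\nabla v$, so both functions belong to $\K$.
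As $u$ and $v$ are optimal, this gives $\ell(\psi(z))=0$.

Let $x\in\supp\mu$ lie in the element $T$.
For small $h$, uniformly in $x$, we have $|z_h-z(x)|\le2s$ on $T$.
Within distance $2s$ of $z(x)\in Z$ we have $\psi'\le e^{-\lambda s}$.
Hence \eqref{eq:stab} yields
\[
|I_h\psi(z_h)(x)-\psi(z(x))|\le2C_Is\,e^{-\lambda s}.
\]
Integration with respect to $\mu$ gives
\[
\ell(v_h)\ge M_h-2C_Is\,|\mu|(\overline\Omega)\,e^{-c_0\tau s/h}.
\]
By \eqref{eq:threshold} the right-hand side is at least $M_h-\varepsilon_h$ for small $h$.
Since $\delta$ was arbitrary, the claim follows.
\end{proof}

\begin{remark}
The construction can serve as a post-processing step.
Let $u_h\in\K_h$ be the output of a solver and let $w_h\in\K_h$ approximate the desired limit.
Let $0<\varepsilon<1$ with $\tau=\sqrt{h\log(1/\varepsilon)}\le1$.
Put $z=(1-\tau)w_h-u_h$, and let $s$ be the maximum of $|z|$ over the elements meeting $\supp\mu$.
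Take $\lambda=c_0\tau/h$, $\psi(0)=0$ and $\psi'(t)=\min\{1,\varepsilon e^{\lambda(|t|-s)_+}\}$.
Then $\psi'=\varepsilon$ for $|t|\le s$ and $\psi'=1$ for $|t|\ge s+\tau/c_0$.
Thus $v_h=u_h+I_h\psi(z)\in\K_h$ satisfies
\[
\ell(v_h)\ge\ell(u_h)-C_I|\mu|(\overline\Omega)\,s\,\varepsilon,\qquad
\norm{v_h-w_h}_\infty\le C_I(s+\tau/c_0)+\tau\norm{w_h}_\infty .
\]
\end{remark}

\section{Locking of the limit problem}
\label{sec:locking}

We now construct sources for which \eqref{eq:threshold} is necessary.
Write $x=(x',x_d)$.
A dilation by a factor $R$, together with $v\mapsto Rv(\cdot/R)$, preserves the problem and multiplies $h$, $\varepsilon$ and all distances by constants.
After a dilation and a rigid motion we may therefore assume that
\[
Q=(-4,4)^{d-1}\times(-20,20)\subset\Omega,\qquad\overline Q\cap\{x_1=-4\}\subset\Sigma .
\]
Then
\begin{equation}\label{eq:eight}
|v|\le8\ \text{ in }Q\qquad\text{for all }v\in\K.
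\end{equation}

\noindent Fix $\kappa\ge2$ and $0<r\le1/(16\kappa)$.
For $b\in\R^{d-1}$ with $|b|\le1/(4\kappa)$ let
\[
a_b=\frac{(b,1)}{\sqrt{1+|b|^2}},\qquad\varrho_b(x)=|x'+(1-x_d)b| .
\]
The function $\varrho_b$ is constant in the direction $a_b$.
The connected open set
\[
G_b=\{|x'|<1,\ -1<x_d<0\}\ \cup\ \{\varrho_b<r,\ |x_d|<1\}\ \subset\ B(0,\sqrt2)
\]
consists of a plate and a thin beam standing on it.
Choose $m_b\in C_c^\infty(\Omega)$ with $m_b\ge0$ and $\{m_b>0\}=G_b$.
The source is $\mu=f_b\dx$ with
\begin{equation}\label{eq:source}
f_b=-a_b\cdot\nabla m_b,\qquad\text{so that}\qquad\ell^b(v)=\int_\Omega m_b\,a_b\cdot\nabla v\dx .
\end{equation}
A superscript $b$ marks the objects belonging to this source.

\medskip\noindent
The affine function $a_b\cdot x$ would be optimal, but it violates the boundary condition.
We first show that correcting this costs only an exponentially small amount.

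\begin{lemma}\label{lem:attain}
We have $M^b=\int_\Omega m_b\dx$, and $f_b$ satisfies \eqref{eq:null}.
There is $c=c(d,k,\kappa)>0$ such that $M_h^b\ge M^b-e^{-c/h}$ on all sufficiently fine $\kappa$-regular meshes.
\end{lemma}

\begin{proof}
Choose $w\in C_c^\infty(B(0,4))$ with $w=3/2$ on $B(0,2)$ and $|\nabla w|\le4/5$.
For small $h$, the interpolant $w_h=I_hw$ satisfies $|\nabla w_h|\le9/10$.
Put $\lambda=c_0/(10h)$ and
\[
\psi(t)=\lambda^{-1}e^{\lambda t-1}\ \text{ for }t\le\lambda^{-1},\qquad\psi(t)=t\ \text{ for }t\ge\lambda^{-1}.
\]
Starting from $u_0=a_b\cdot x$, define
\[
u_1=u_0+I_h\psi(\lambda^{-1}-w_h-u_0),\qquad u_2=u_1-I_h\psi(u_1-w_h).
\]
Lemma \ref{lem:blend}, applied to the pairs $(u_0,\lambda^{-1}-w_h)$ and $(-u_1,-w_h)$, gives $|\nabla u_2|\le1$.
At a node on $\Sigma$ we have $w_h=0$.
There $\psi(t)\ge t$ implies $u_1\ge\lambda^{-1}$, and hence $u_2=0$.
Thus $u_2\in\K_h$.

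On the elements meeting $\overline G_b$ we have $w_h=3/2$ and $|u_0|\le\sqrt2+h$.
For small $h$ the argument of $\psi$ in the definition of $u_1$ is at most $-1/20$ there.
So $u_1-u_0$ is exponentially small, and the argument in the definition of $u_2$ is at most $-1/20$ as well.
Therefore $|u_2-u_0|\le Ce^{-\lambda/20}$ on $\overline G_b$, and
\[
\int_\Omega m_b\dx\ \ge\ M^b\ \ge\ M_h^b\ \ge\ \ell^b(u_2)\ \ge\ \int_\Omega m_b\dx-Ce^{-\lambda/20}.
\]
This proves the statements on the optimal values.
By \eqref{eq:source}, every $v\in S^b$ has $\nabla v=a_b$ on $G_b$.
Two such functions differ by a constant on $\overline G_b$, which gives \eqref{eq:null}.
\end{proof}

\noindent For $v\in\K_h$, the deficit $a_b\cdot x-v$ is a piecewise polynomial that is nondecreasing in the direction $a_b$.
Smallness of such functions is passed downwards from element to element.
The essential point of the next lemma is that the receiving element does not depend on $b$.

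\begin{lemma}\label{lem:step}
On a $\kappa$-quasi-uniform mesh let $y$ be a point of an element $T$ with $\overline B(y,4h)\subset\Omega$.
There are an element $T^+$ and a point $y^+\in T^+$ with $|y^+-y|\le3h$ and $y^+_d\le y_d-h$ such that
\[
\max_{T^+}D\le(8\kappa)^k\max_TD
\]
for every $|b|\le1/(4\kappa)$ and every $D\in V_h$ with $D\ge0$ and $a_b\cdot\nabla D\ge0$ in $B(y,4h)$.
\end{lemma}

\begin{proof}
Let $\overline B(z,h/\kappa)\subset T$, put $y^+=z-2he_d$, and let $T^+$ be an element containing $y^+$.
If $|x-y^+|\le h/(2\kappa)$, then $x+2h(b,1)$ lies within distance $h/(2\kappa)+2h|b|\le h/\kappa$ of $z$.
Monotonicity gives $0\le D(x)\le\max_TD$.

Now let $\xi\in T^+$.
On $[0,1]$ the function $P(t)=D(y^++t(\xi-y^+))$ is a polynomial of degree at most $k$, and $|P|\le\max_TD$ on $[0,1/(2\kappa)]$.
By Chebyshev's growth estimate \cite{R}, a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2t)^k$ at $t\ge1$.
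Rescaling gives $P(1)\le(8\kappa)^k\max_TD$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $|b_1|,|b_2|\le1/(4\kappa)$ and $|b_1-b_2|\ge8r$.
For every degree $k\ge1$ and every $\gamma>0$ there are $\delta,h_0>0$ such that
\[
\max_{i=1,2}\ \dist\bigl(S_h^{b_i}(\varepsilon),L^{b_i}\bigr)\ge\delta
\]
for every $\kappa$-quasi-uniform mesh with $h\le h_0$ and every tolerance $0\le\varepsilon\le e^{-\gamma/h}$.
\end{theorem}

\begin{proof}
Suppose not.
By compactness there are a sequence of such meshes with $h\to0$ and functions $v_h^i\in S_h^{b_i}(e^{-\gamma/h})$ that converge to some $v^i\in L^{b_i}$, for both $i=1,2$.
We write $a_i,m_i,G_i,\varrho_i$ for the objects belonging to $b_i$.

\medskip\noindent
\emph{Step 1: the deficits are exponentially small in $G_i$.}
Since $|\nabla v_h^i|\le1$, we have $|\nabla v_h^i-a_i|^2\le2(1-a_i\cdot\nabla v_h^i)$.
By \eqref{eq:source} and lemma \ref{lem:attain},
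\[
\int_\Omega m_i\,|\nabla v_h^i-a_i|^2\dx\le2\bigl(e^{-\gamma/h}+e^{-c/h}\bigr).
\]
On each element, the maximum norm of $\nabla v_h^i-a_i$ is at most $Ch^{-d/2}$ times its $L^2$ norm.
The set $G_i$ is connected, and $m_i$ is bounded away from zero on its compact subsets.
Put $\alpha=\min\{\gamma,c\}/3$.
It follows that on every fixed compact subset of $G_i$ the oscillation of $a_i\cdot x-v_h^i$ is at most $e^{-\alpha/h}$ for small $h$.

Let
\[
D_h^i=a_i\cdot x-v_h^i+c_h^i,
\]
with the constant $c_h^i$ chosen such that the minimum of $D_h^i$ over the disc $\{|x'|\le\frac34,\ x_d=-\frac12\}\subset G_i$ is zero.
We have $a_i\cdot\nabla D_h^i\ge0$.
Because $|b_i|\le1/8$, every ray in direction $-a_i$ that starts in
\[
U=\{|x'|\le\tfrac12,\ 0\le x_d\le1\}
\]
hits this disc.
Thus
\begin{equation}\label{eq:small}
D_h^i\ge0\ \text{ in }U,\qquad D_h^i\le e^{-\alpha/h}\ \text{ on each compact subset of $G_i$ for small }h.
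\end{equation}

\medskip\noindent
\emph{Step 2: one deficit is small outside its beam.}
Let $\beta=|b_1-b_2|$ and $t_0=2r/\beta\le1/4$.
The two beams overlap at the heights between $1-t_0$ and $1$.
Fix $\sigma>0$ with
\[
\sigma\le\min\{t_0/2,\,1/40\},\qquad2\sigma k\log(8\kappa)<\alpha .
\]
Put $t=t_0-\sigma$ and $y^0=\bigl(-t(b_1+b_2)/2,\,1-t\bigr)$.
Then $\varrho_i(y^0)=t\beta/2<r$, so $y^0\in G_1\cap G_2$.
By \eqref{eq:small}, for small $h$ both deficits are at most $e^{-\alpha/h}$ on an element containing $y^0$.

Starting from this element, apply lemma \ref{lem:step} a total of $N=\lceil2\sigma/h\rceil$ times, which gives points $y^1,\dots,y^N$.
For small $h$ they lie below $y^0$ and within distance $3hN\le1/5$ of it.
So they belong to $\{|x'|\le\frac14,\ \frac12\le x_d\le1-t\}$, and the balls $\overline B(y^j,4h)$ stay in $U$.
The lemma therefore applies to both deficits along the same chain, and
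\[
0\le D_h^i(y^N)\le(8\kappa)^{kN}e^{-\alpha/h}\to0,\qquad i=1,2 .
\]

Pass to a subsequence with $y^N\to y$ and $c_h^i\to c^i$.
Then $D^i=a_i\cdot x-v^i+c^i$ vanishes at $y$ for both $i$.
Moreover, $1-y_d\ge t_0+\sigma$, and therefore
\[
\varrho_1(y)+\varrho_2(y)\ge(1-y_d)\beta>2r .
\]
Choose $i$ with $\varrho_i(y)>r$ and drop the index.

\medskip\noindent
\emph{Step 3: the limit is not $\infty$-harmonic.}
The function $D$ is nonnegative in $U$, nondecreasing in the direction $a$, and zero at $y$.
Hence
\begin{equation}\label{eq:ray}
v(y+sa)=v(y)+s
\end{equation}
for $-1/4\le s\le0$.
The segment $\{y+sa:-1/4\le s\le17\}$ lies in $Q$ and satisfies $x_d>0$ and $\varrho>r$.
So for some $0<\rho\le1/8$ its $2\rho$-neighbourhood lies in $Q\setminus\overline G$, where $v$ is $\infty$-harmonic.

We prolong \eqref{eq:ray} by the increasing slope argument of \cite{CEG}.
Suppose that it holds on $[-1/4,s_*]$ with $0\le s_*<17$, and put $x=y+(s_*-\rho/2)a$.
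By \eqref{eq:cone}, applied at the point $y+s_*a$, there is a unit vector $n$ with $v(x+\rho n)\ge v(x)+\rho$.
Then
\[
2\rho\le v(x+\rho n)-v(x-\rho a)\le\rho\,|n+a| ,
\]
so $n=a$.
Since $v$ is $1$-Lipschitz in $Q$, \eqref{eq:ray} holds up to $s_*+\rho/2$.
After finitely many steps we obtain $v(y+17a)-v(y)=17$, which contradicts \eqref{eq:eight}.
\end{proof}

\noindent Together with section \ref{sec:inexact}, this gives the characterization announced in the introduction.

\begin{corollary}\label{cor:iff}
Fix a degree $k\ge1$, a sequence of $\kappa$-quasi-uniform meshes with $h\to0$, and tolerances $0\le\varepsilon_h\to0$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $h\log(1/\varepsilon_h)\to0$.
\item[(ii)] $S_h(\varepsilon_h)\to S$ in the Hausdorff distance for every source satisfying \eqref{eq:null}.
\item[(iii)] $\dist(S_h(\varepsilon_h),L)\to0$ for every source in $C_c^\infty(\Omega)$ satisfying \eqref{eq:null}.
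\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:suff} shows that (i) implies (ii), and (ii) implies (iii) because $\emptyset\ne L\subset S$.
If (i) fails, then $\varepsilon_h\le e^{-\gamma/h}$ along a subsequence for some $\gamma>0$.
By lemma \ref{lem:attain} and theorem \ref{thm:nec}, (iii) then fails for $f_{b_1}$ or $f_{b_2}$.
\end{proof}

\begin{remark}
Failure is the typical case within the family \eqref{eq:source}.
If (i) does not hold, the parameters $b$ with $\dist(S_h^b(\varepsilon_h),L^b)\to0$ form a set of diameter at most $8r$ in the ball of radius $1/(4\kappa)$.
The radius $r$ may be chosen arbitrarily small.
\end{remark}

\begin{remark}
The case $\varepsilon=0$ covers every rule for selecting an exact discrete solution.
Examples are the limit of a central path, the lexicographic minimization of the element gradients over $S_h(0)$ and, by lemma \ref{lem:limit}, the limit $p\to\infty$ on a fixed mesh.
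It also covers the formulation of \cite[Section 4]{WS} with the Euclidean inner norm, which minimizes $\max\{1,\norm{\nabla v}_\infty\}-\ell(v)$.
If $M_h<1$, its minimizers are exactly $S_h(0)$, because the value at a function with $s=\norm{\nabla v}_\infty>1$ is at least $s(1-M_h)$.
We can arrange $M_h<1$ by scaling the source, which changes neither $S_h(0)$ nor $L$.
\end{remark}

\section{Deformed meshes and high-order elements}
\label{sec:deformed}

Theorem \ref{thm:nec} uses volume sources and quasi-uniform meshes, and its constant depends on the degree.
We now give an example without these three restrictions.
The shape derivative has the usual boundary form $J'(\Omega)v=-\int_{\partial\Omega}q\,v\cdot\eta\,\mathrm{d}\Gamma$ with the outer normal $\eta$.
The two problems differ by a perturbation of identity that carries the mesh along, as a step of a shape optimization method does.

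\medskip\noindent
Let $\kappa\ge2$, $\beta=1/\kappa$ and $r=\beta/8$.
Consider a truncated pyramid and its image under a shear,
\[
\Omega_0=\{0<x_d<1,\ |x'|_\infty<2-x_d\},\qquad\Omega_1=F(\Omega_0),\qquad F(x)=x+\beta x_de_1 .
\]
Both are clamped on their common bottom face.
Let $q_0\ge0$ be continuous, not identically zero, and supported in the disc $\{|x'|\le r,\ x_d=1\}$ of the top face.
Put $q_1=q_0\circ F^{-1}$.
These sources act in the direction $e=\eta=e_d$.

On all free faces of both domains we have $\eta_d\ge2/5$.
In particular, every point is joined to the bottom by a vertical segment, so that
\begin{equation}\label{eq:upper}
v\le x_d\qquad\text{for all }v\in\K .
\end{equation}
Let $\delta_i(x)=(|x'-i\beta e_1|-r)_+$ be the distance to the vertical cylinder through the disc that carries $q_i$.

\begin{lemma}\label{lem:barrier}
There is $\theta=\theta(d)>0$ such that every accumulation point $v_\infty^i$ of the $p$-harmonic directions on $\Omega_i$ satisfies
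\[
v_\infty^i\le x_d-\theta\,x_d^2\,\delta_i^2,\qquad i=0,1 .
\]
\end{lemma}

\begin{proof}
Drop the index and put $\zeta=x_d^2\delta^2$ and $W=x_d-\theta\zeta$.
Where $\delta>0$, the function $\zeta$ is smooth and satisfies
\[
\partial_d^2\zeta=2\delta^2,\qquad|\nabla\zeta|+|D^2\zeta\,e_d|\le C\delta,\qquad|D^2\zeta|\le C,
\]
with $C=C(d)$.
For small $\theta$ we obtain there
\[
\Delta_\infty W=-\theta\,(e_d-\theta\nabla\zeta)\cdot D^2\zeta\,(e_d-\theta\nabla\zeta)\le-\theta\delta^2 .
\]
We may also assume that $|\nabla W|\ge1/2$, and that $\partial_\eta W>0$ on the free faces.

Suppose that $\max(v_\infty-W)=3\tau>0$.
By \eqref{eq:upper}, the compact set $E=\{v_\infty-W\ge\tau\}$ meets neither $\{\delta=0\}$ nor the bottom.
For large $p$ we therefore have
\[
\Delta_pW=|\nabla W|^{p-4}\bigl(|\nabla W|^2\Delta W+(p-2)\Delta_\infty W\bigr)<0\qquad\text{on }E.
\]
Choose such a $p$ with $\norm{v_p-v_\infty}_\infty<\tau$.
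Then $\varphi=(v_p-W-2\tau)_+$ is supported in $E$, where the source vanishes, and $\varphi\not\equiv0$.
Test the equation for $v_p$ with $\varphi$ and integrate by parts for $W$.
This gives
\[
\int_{\{\varphi>0\}}\bigl(|\nabla v_p|^{p-2}\nabla v_p-|\nabla W|^{p-2}\nabla W\bigr)\cdot\nabla(v_p-W)\dx\le0 .
\]
Strict monotonicity implies $\nabla\varphi=0$.
Since $\varphi$ vanishes on the bottom, this is a contradiction.
\end{proof}

\begin{theorem}\label{thm:shear}
Take any $\kappa$-regular mesh of $\Omega_0$.
Let $V^0$ be any finite-dimensional space of continuous piecewise polynomials on it, of arbitrary degrees, that contains $x_d$, and let $V^1=\{v\circ F^{-1}:v\in V^0\}$.
For $i=0,1$ let $v^i$ be an exact solution of the steepest descent problem on $\Omega_i$ over $V^i$, and let $v_\infty^i$ be an accumulation point of the $p$-harmonic directions.
Then
\[
\max_{i=0,1}\ \norm{v^i-v_\infty^i}_\infty\ge\frac{\theta(d)}{256\,\kappa^2}.
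\]
\end{theorem}

\begin{proof}
The function $x_d$ is admissible, so \eqref{eq:upper} implies $v^i=x_d$ where $q_i>0$.
On $\Omega_0$ consider the piecewise polynomials
\[
D^0=x_d-v^0,\qquad D^1=x_d-v^1\circ F .
\]
They are nonnegative, and nondecreasing in the directions $e_d$ and $e_d-\beta e_1$, respectively.
Both vanish where $q_0>0$, hence on a common open set just below the top face.

Call an element \emph{locked} if both functions vanish on it identically.
Any element that meets an open set on which both vanish is locked.
In particular, some locked element contains a point above the plane $\{x_d=1/2\}$.

We claim that a locked element meets this plane.
Otherwise, among the locked elements above the plane choose $T$ with the lowest point, at height $t_*>1/2$.
Let $\overline B(z,h_T/\kappa)\subset T$.
As $z_d-t_*<h_T$, there is $0<s<h_T$ such that $\xi=z-se_d$ has height strictly between $1/2$ and $t_*$.
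Both
\[
\xi+se_d=z\qquad\text{and}\qquad\xi+s(e_d-\beta e_1)=z-s\beta e_1
\]
are interior points of $T$.
By monotonicity, $D^0$ and $D^1$ vanish near $\xi$.
An element containing $\xi$ is thus locked, lies above the plane, and reaches lower than $T$.
This contradiction proves the claim.

So there is a point $y$ with $y_d=1/2$ and $v^0(y)=v^1(F(y))=1/2$.
The distances of $y$ and $F(y)$ from the axes of the two cylinders are $|y'|$ and $|y'-\beta e_1/2|$, and one of them is at least $\beta/4$.
Hence $\delta_0(y)\ge\beta/8$ or $\delta_1(F(y))\ge\beta/8$.
At this point, lemma \ref{lem:barrier} gives $v^i-v_\infty^i\ge\theta\beta^2/256$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On a quasi-uniform sequence of meshes chosen independently of the source, exact solutions of the conforming $W^{1,\infty}$ problem of fixed degree do not in general approximate the limits of $p$-harmonic descent directions.
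A method that does so has to give up some descent.
For sources acting in one direction and satisfying \eqref{eq:null}, the vanishing tolerances that permit convergence are exactly those with $h\log(1/\varepsilon_h)\to0$.
In the example of section \ref{sec:deformed}, neither local refinement nor a higher degree removes the error while the shape-regularity parameter stays bounded.

\medskip\noindent
Several questions remain open.
The negative results apply to vector fields, but we do not know whether \eqref{eq:threshold} is sufficient when the direction of the source varies.
Our arguments do not exclude meshes that are realigned for each source.
They also do not cover nonconforming elements, or higher-order elements with the constraint imposed only at quadrature points.

\end{document}
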